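\documentclass[11pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\def\E{\mathbb E}
\def\bbR{\mathbb R}
\def\dif{\mathrm d}
\def\var{\mathrm{var}}
\def\Avar{\mathrm{Avar}}
\def\pl{\mathrm{pl}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}

\begin{document}

\begin{center}
{\Large On efficiency comparisons in exponential tilt mixture models:\\[.05in] A short proof}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Suppose that a binary response is observed for one sample of predictors but not for a second sample, in which the class proportions may be different. Tian, Zhang and Tan (2023) showed that maximum nonparametric likelihood estimation under an exponential tilt mixture model is asymptotically at least as efficient as logistic regression on the labeled sample. They also determined what remains of the gain when the class proportions agree. Their proofs evaluate sandwich variances case by case. We give one short proof for all four of their cases. The estimator behaves like the maximum likelihood estimator in an explicit parametric submodel, and the comparison is the Cauchy--Schwarz inequality applied to one term of the Fisher information of that submodel. The inequality is an equality when the class proportions agree. We also show that the global maximizer of the likelihood is consistent.

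\section{Introduction}

Semi-supervised estimation combines a labeled sample of predictors $x$ and responses $y$ with an unlabeled sample of predictors alone. Whether the second sample helps depends on how the two populations are related. If they coincide and a logistic regression for $y$ given $x$ is correct, then the distribution of $x$ carries no information about the regression coefficients \citep{zhangoles}. Under label shift, the populations share the distributions of $x$ given $y$ but have different class proportions. The ratio of the two predictor densities then depends on the coefficients, and a gain becomes possible.

Exponential tilt mixture (ETM) models describe this situation without specifying the distribution of $x$ parametrically. Their nonparametric likelihood was studied by \citet{qin1999} and \citet{tan2009}. \citet{zhang2020} proved that the maximum likelihood estimator (MLE) is at least as efficient as supervised logistic regression under outcome-stratified sampling (OSS). \citet{quan2024} proved semiparametric efficiency for that design with bounded predictors. \citet{tian2023} added random sampling (RS), and compared the estimators in the four cases listed in Table~\ref{tab:summary}. Their argument computes, entry by entry, the Hessian of a saddle function, the variance of its gradient, and the covariance of that gradient with the logistic score. It uses ten supplementary lemmas and the variance formulas of \citet{zhang2020}, and obtains the equality statements by further matrix calculations.

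In this article, we prove Propositions 1--7 of \citet{tian2023} together, without those calculations. The argument has two steps.
\begin{itemize}
\item The profile likelihood is attained by reweighting the pooled empirical distribution of $x$. Reweighting the pooled \emph{population} distribution in the same way gives a parametric submodel. The asymptotic variance of the MLE is the inverse Fisher information of this submodel (Lemma~\ref{lem:normal}).
\item That information is a sum of three nonnegative terms, due to the labels, the labeled predictors and the unlabeled predictors. Dropping the third and applying the Cauchy--Schwarz inequality to the second leaves exactly the supervised information (Lemma~\ref{lem:info}).
\end{itemize}
The four cases differ only in the directions in which the parameter may move. The supervised estimator needs no separate variance calculation, because it is the MLE with an empty unlabeled sample.

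The first step uses the known idea of a least favorable submodel obtained by profiling the expected log-likelihood \citep{severini1992,newey1994,murphy2000}. The closest version we know is that of \citet{hirose2012}, who build such a submodel for stratified sampling and differentiate a population stationarity condition, as we do. Adding the Fisher information of labeled and unlabeled data is the approach of \citet{zhangoles} for parametric models. Our contribution is to reduce all the ETM comparisons to one inequality and its equality case. None of the results just cited is assumed; complete proofs are given in the Supplement.

\begin{table}[t]
\caption{Four cases and the inverse asymptotic variance of the MLE $\hat\theta$}\label{tab:summary}
\begin{center}\small
\begin{tabular}{lcccc}\toprule
 & \multicolumn{2}{c}{RS, $\theta=(\beta,\rho_\ell)$} & \multicolumn{2}{c}{OSS, $\theta=\beta$}\\
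 \cmidrule(lr){2-3}\cmidrule(lr){4-5}
Case & M1 & M2 & M3 & M4\\ \midrule
Labeled class proportion $\rho_\ell$ & free & free & $n_1/n$ & $n_1/n$\\
Unlabeled class proportion $\rho_u$ & $\rho_u=\rho_\ell$ & free & free & known\\
$\Avar(\hat\theta)^{-1}$ in general & $\succeq Q_n$ & $\succeq Q_n$ & $\succeq Q_n$ & $\succeq Q_n$\\
$\Avar(\hat\theta)^{-1}$ if $\rho_u^*=\rho_\ell^*$ & $Q_N$ & $Q_n$ & $Q_n$ & $Q_N$\\
Propositions in \citet{tian2023} & 1, 2 & 3, 4 & 5, 6 & 7\\ \bottomrule
\end{tabular}

\smallskip
{\footnotesize Note: $Q_k$ is defined in \eqref{eq:Q}. The supervised estimator has inverse asymptotic variance $Q_n$.}
\end{center}
\end{table}

We mark true values by a star and take all expectations under the true distribution. A symmetric matrix is identified with its quadratic form, $J(h)=h^\T Jh$, and $\preceq$ is the order of quadratic forms. With $N$ the total sample size, $\Avar(\hat\theta)=V/N$ means that $\sqrt N(\hat\theta-\theta^*)$ converges in distribution to a normal vector with mean zero and variance $V$.

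\section{Exponential tilt mixture model and logistic regression}\label{sec:model}

\subsection{Sampling setups}

Let $y\in\{0,1\}$ and $x\in\bbR^d$, and write $z=(1,x^\T)^\T$ and $e_0=(1,0,\ldots,0)^\T\in\bbR^{d+1}$. In both populations, $x$ given $y=j$ has distribution $G_j$. The ETM model leaves $G_0$ unspecified and requires $\dif G_1=\exp(z^\T\beta)\,\dif G_0$ for some $\beta=(\beta_0,\beta_1^\T)^\T$. A population with class proportion $P(y=1)=r$ has predictor distribution $D_r\,\dif G_0$, where
\[
D_r(x;\beta)=1-r+r\exp(z^\T\beta).
\]
Let $\rho_\ell$ and $\rho_u$ be the labeled and unlabeled class proportions. The density of a labeled pair factors into a logistic regression and a marginal density:
\begin{equation}\label{eq:bayes}
(1-\rho_\ell)^{1-y}\{\rho_\ell\exp(z^\T\beta)\}^y=m(x;\beta^c)^y\{1-m(x;\beta^c)\}^{1-y}\,D_{\rho_\ell}(x;\beta),
\end{equation}
where
\begin{equation}\label{eq:betac}
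m(x;\beta^c)=\frac{\exp(z^\T\beta^c)}{1+\exp(z^\T\beta^c)},\qquad
\beta^c=\beta+e_0\log\frac{\rho_\ell}{1-\rho_\ell}.
\end{equation}

The observations are independent. They consist of $n$ labeled pairs $(x_i,y_i)$, $i\le n$, and $n_2=N-n$ draws $x_{n+1},\ldots,x_N$ from the unlabeled population. In the RS setup, the pairs are drawn from the labeled population. In the OSS setup, the labels are fixed with $n_1$ of them equal to one, $x_i$ is drawn from $G_{y_i}$, and the labeled population is defined by $\rho_\ell^*=n_1/n$. We write $\E_\ell$ and $\E_u$ for expectations in the two populations.

Limits are taken with $n/N\in(0,1)$ fixed, and with $n_1/n$ fixed in the OSS setup. We assume that the model is correct in the case under discussion, and that the following condition holds.
\begin{itemize}
\item[(C)] $\rho_\ell^*,\rho_u^*\in(0,1)$ and $\beta_1^*\ne0$. The distributions $G_0^*$ and $G_1^*$ have finite second moments and are not concentrated on a hyperplane.
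\end{itemize}
This makes explicit the regularity used by \citet{tian2023}. Their proofs bound derivatives by quadratic functions of $x$, and their variance formulas invert quantities that are singular if $\beta_1^*=0$ or if $x$ lies in a hyperplane. In case M4, our proofs also allow $\rho_u^*\in\{0,1\}$, because no derivative in $\rho_u$ is taken.

\subsection{Maximum nonparametric likelihood}

Write $\eta=(\beta,\rho_\ell,\rho_u)$, and let $G_0$ put mass $w_i>0$ at $x_i$, subject to
\begin{equation}\label{eq:constraint}
\sum_{i=1}^Nw_i=\sum_{i=1}^Nw_i\exp(z_i^\T\beta)=1.
\end{equation}
By \eqref{eq:bayes}, the log-likelihood in the RS setup is
\begin{equation}\label{eq:lik}
\ell(\eta,w)=L(\beta^c)+\sum_{i\le n}\log\{w_iD_{\rho_\ell}(x_i;\beta)\}+\sum_{i>n}\log\{w_iD_{\rho_u}(x_i;\beta)\},
\end{equation}
where $L(\beta^c)=\sum_{i\le n}[y_iz_i^\T\beta^c-\log\{1+\exp(z_i^\T\beta^c)\}]$ is the logistic log-likelihood. With $\rho_\ell=n_1/n$, this is also the log-likelihood in the OSS setup, up to a constant. The profile log-likelihood $\pl(\eta)$ is the supremum of \eqref{eq:lik} subject to \eqref{eq:constraint}, taken as $-\infty$ if no such $w$ exists. Giving tied observations separate masses changes it only by a constant.

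In each case, the MLE $\hat\eta$ maximizes this same function under the restrictions in Table~\ref{tab:summary}, and $\hat\beta^c$ is obtained from \eqref{eq:betac}. The parameter of interest is $\theta=(\beta,\rho_\ell)$ in the RS setup and $\theta=\beta$ in the OSS setup. We identify $\eta$ with its free coordinates, which are $\theta$ in cases M1 and M4 and $(\theta,\rho_u)$ in cases M2 and M3.

The supervised estimator $\tilde\theta$ is given by the maximizer $\tilde\beta^c$ of $L$, the labeled proportion $\tilde\rho_\ell=\bar y=n^{-1}\sum_{i\le n}y_i$, and \eqref{eq:betac}. Our first result is Proposition 2 of \citet{tian2023}. We prove it by the change of variables that \citet{prentice1979} used for case-control data.

\begin{pro}\label{pro:m1}
In case M1, the MLE exists exactly when $\tilde\beta^c$ does, and then
\[
\hat\beta^c=\tilde\beta^c,\qquad \hat\rho_\ell=\frac1N\sum_{i=1}^Nm(x_i;\tilde\beta^c).
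\]
If $n_2=0$, then the MLE of $\theta$ is $\tilde\theta$ in both setups.
\end{pro}

The supervised estimator is therefore the MLE in case M1 or M4 with $n_2=0$. There $\rho_u$ plays no role, and we set it equal to $\rho_\ell$. All four lemmas below include this situation.

To describe the profile likelihood, define for $0<\alpha<1$
\begin{equation}\label{eq:g}
g(x;\beta,\alpha)=\frac{\exp(z^\T\beta)-1}{D_\alpha(x;\beta)},\qquad\text{so that}\qquad
\frac{D_r}{D_\alpha}=1+(r-\alpha)g .
\end{equation}
Taking $r=0$ and $r=1$ shows that, for any distribution $H$ of $x$,
\begin{equation}\label{eq:reweight}
\int g\,\dif H=0\quad\Longrightarrow\quad
\int\frac{\dif H}{D_\alpha}=\int\exp(z^\T\beta)\frac{\dif H}{D_\alpha}=1 .
\end{equation}
In other words, $\dif H/D_\alpha$ is then an admissible choice of $\dif G_0$. Let $\kappa(\eta,\alpha)$ be the expression \eqref{eq:lik} evaluated at $w_i=1/\{ND_\alpha(x_i;\beta)\}$. The next lemma is a form of the representation due to \citet{tan2009}.

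\begin{lem}\label{lem:profile}
For every $\alpha\in(0,1)$, $\pl(\eta)\le\kappa(\eta,\alpha)$. Equality holds if $\sum_{i=1}^Ng(x_i;\beta,\alpha)=0$.
\end{lem}

\begin{lem}\label{lem:consistent}
In each case, a maximizer $\hat\eta$ exists with probability tending to one, and any maximizer is consistent.
\end{lem}

Lemma~\ref{lem:consistent} is an addition to \citet{tian2023}, whose proofs work with a consistent root of the likelihood equations. It shows that the global maximizer is such a root.

\section{Parametric submodel and Fisher information}\label{sec:submodel}

In both setups, the average of the distributions of $x_1,\ldots,x_N$ is
\[
\dif F=D_{\alpha^*}(x;\beta^*)\,\dif G_0^*,\qquad \alpha^*=(n\rho_\ell^*+n_2\rho_u^*)/N .
\]
We apply \eqref{eq:reweight} with $H=F$. At $(\beta^*,\alpha^*)$, the integral $\int g\,\dif F$ equals $\int\dif G_1^*-\int\dif G_0^*=0$, and its derivative in $\alpha$ is $-\int g^2\,\dif F<0$. By the implicit function theorem, there is a twice continuously differentiable function $a(\beta)$ near $\beta^*$ such that $a(\beta^*)=\alpha^*$ and
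\begin{equation}\label{eq:a}
\int g\{x;\beta,a(\beta)\}\,\dif F=0 .
\end{equation}
The choice $\dif G_0=\dif F/D_{a(\beta)}(x;\beta)$ defines a parametric submodel, indexed by $\eta$, which contains the true distribution. In it, a labeled $y$ given $x$ is Bernoulli with mean $m(x;\beta^c)$. By \eqref{eq:g}, the labeled and unlabeled predictors have densities
\begin{equation}\label{eq:q}
q_\ell=1+(\rho_\ell-a)\,g(x;\beta,a),\qquad q_u=1+(\rho_u-a)\,g(x;\beta,a)
\end{equation}
with respect to $F$, where $a=a(\beta)$.

Let $J$ be the Fisher information of the whole sample at $\eta^*$ in this submodel. A dot denotes the derivative at $\eta^*$ along a direction $\dot\eta=(\dot\beta,\dot\rho_\ell,\dot\rho_u)$ allowed by the case. Thus $\dot\rho_u=\dot\rho_\ell$ in M1, $\dot\rho_\ell=0$ in M3, and $\dot\rho_u=\dot\rho_\ell=0$ in M4. Note that $\dot a$ depends only on $\dot\beta$, and that $\dot\beta^c=\dot\beta+e_0\dot\rho_\ell/\{\rho_\ell^*(1-\rho_\ell^*)\}$. With $m$ evaluated at the true value, put $A=\E_\ell\{m(1-m)zz^\T\}$ and $\sigma^2=\var_\ell(m)$. For $k>0$, define
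\begin{equation}\label{eq:Q}
Q_k(\dot\theta)=n\,\dot\beta^{c\T}A\dot\beta^c+\frac{k}{\sigma^2}\big(\dot\rho_\ell-e_0^\T A\dot\beta^c\big)^2 .
\end{equation}
By (C), $A$ is positive definite and $\sigma^2>0$, so $Q_k$ is positive definite. It does not depend on the unlabeled population.

\begin{lem}\label{lem:info}
{\rm(i)} In each case, $J$ is positive definite and $J(\dot\eta)\ge Q_n(\dot\theta)$.

\noindent{\rm(ii)} Suppose that $\rho_u^*=\rho_\ell^*$. Then $J(\dot\eta)=Q_n(\dot\theta)$ if $\dot\rho_u=\dot a$, and $J(\dot\eta)=Q_N(\dot\theta)$ if $\dot\rho_u=\dot\rho_\ell$.
\end{lem}

The submodel cannot be fitted, because $a(\beta)$ depends on the unknown $F$. The MLE uses the empirical solution of \eqref{eq:a} instead. The next lemma shows that this substitution has no first-order effect.

\begin{lem}\label{lem:normal}
In each case, $\Avar(\hat\eta)=J^{-1}$.
\end{lem}

\section{Efficiency comparisons}\label{sec:compare}

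\subsection{Possibly unequal class proportions}

The following result contains Propositions 1, 3 and 5 of \citet{tian2023}, the inequality in their Proposition 4, and the asymptotic normality in their Proposition 7. Case M3 is originally due to \citet{zhang2020}.

\begin{pro}\label{pro:ineq}
In each of cases M1--M4, $\sqrt N(\hat\theta-\theta^*)$ and $\sqrt n(\tilde\theta-\theta^*)$ have centered normal limits, and
\[
\Avar(\hat\theta)\preceq\Avar(\tilde\theta)=Q_n^{-1},\qquad \Avar(\hat\beta^c)\preceq\Avar(\tilde\beta^c).
\]
\end{pro}

This includes case M4 with $\rho_u^*\ne\rho_\ell^*$, for which \citet{tian2023} state the inequality on the basis of an informal comparison of nested models.

\subsection{Equal class proportions}

The last result gives the equalities in Propositions 4, 6 and 7 of \citet{tian2023}.

\begin{pro}\label{pro:eq}
Suppose that $\rho_u^*=\rho_\ell^*$.

\noindent{\rm(i)} In cases M2 and M3, $\Avar(\hat\theta)=\Avar(\tilde\theta)$ and $\Avar(\hat\beta^c)=\Avar(\tilde\beta^c)$.

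\noindent{\rm(ii)} In cases M1 and M4, $\Avar(\hat\theta)=Q_N^{-1}$. In case M4, with $\tau=e_0^\T Ae_0$,
\[
\Avar(\tilde\beta)-\Avar(\hat\beta)=v\,e_0e_0^\T,\qquad
v=\frac{n_2\sigma^2}{n(\sigma^2+\tau)(n\sigma^2+N\tau)}>0,
\]
and the same holds with $\beta^c$ in place of $\beta$.
\end{pro}

We add two remarks. First, \eqref{eq:q} explains the difference between the two parts. When the class proportions agree, the score of an unlabeled observation is $(\dot\rho_u-\dot a)g$. If $\rho_u$ is a free nuisance parameter, it can cancel this score, and the unlabeled sample contributes nothing. If $\rho_u$ is tied to $\rho_\ell$, an unlabeled predictor has the same score as a labeled one, and $k$ in \eqref{eq:Q} rises from $n$ to $N$.

Second, the equality in case M2 holds for the whole of $(\beta,\rho_\ell)$. A remark after Proposition 4 of \citet{tian2023} leaves room for a gain in estimating $\beta_0$. Part (i) rules this out, in agreement with the calculation in their supplement.

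\section{Conclusion}

The efficiency comparisons between ETM-based and supervised estimation follow from the Fisher information of one parametric submodel. The sampling setup and the restrictions on the class proportions enter only through the allowed directions. The argument relies on a correctly specified tilt, since the submodel must contain the true distribution. Under misspecification the information identity can fail, and a comparison would need a different argument.

\begin{thebibliography}{99}

\bibitem[Hirose and Lee(2012)]{hirose2012}
Hirose, Y. and Lee, A. (2012). Reparametrization of the least favorable submodel in semi-parametric multisample models. \emph{Bernoulli}, 18:586--605.

\bibitem[Murphy and van der Vaart(2000)]{murphy2000}
Murphy, S.~A. and van der Vaart, A.~W. (2000). On profile likelihood. \emph{Journal of the American Statistical Association}, 95:449--465.

\bibitem[Newey(1994)]{newey1994}
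Newey, W.~K. (1994). The asymptotic variance of semiparametric estimators. \emph{Econometrica}, 62:1349--1382.

\bibitem[Newey and McFadden(1994)]{neweymcfadden}
Newey, W.~K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, volume 4, pages 2111--2245. Elsevier.

\bibitem[Prentice and Pyke(1979)]{prentice1979}
Prentice, R.~L. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. \emph{Biometrika}, 66:403--411.

\bibitem[Qin(1999)]{qin1999}
Qin, J. (1999). Empirical likelihood ratio based confidence intervals for mixture proportions. \emph{Annals of Statistics}, 27:1368--1384.

\bibitem[Quan et~al.(2024)]{quan2024}
Quan, Z., Lin, Y., Chen, K., and Yu, W. (2024). Efficient semi-supervised inference for logistic regression under case-control studies. arXiv:2402.15365.

\bibitem[Severini and Wong(1992)]{severini1992}
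Severini, T.~A. and Wong, W.~H. (1992). Profile likelihood and conditionally parametric models. \emph{Annals of Statistics}, 20:1768--1802.

\bibitem[Tan(2009)]{tan2009}
Tan, Z. (2009). A note on profile likelihood for exponential tilt mixture models. \emph{Biometrika}, 96:229--236.

\bibitem[Tian et~al.(2023)]{tian2023}
Tian, Y., Zhang, X., and Tan, Z. (2023). On semi-supervised estimation using exponential tilt mixture models. arXiv:2311.08504. Result numbers and descriptions of proofs refer to this version.

\bibitem[Zhang and Oles(2000)]{zhangoles}
Zhang, T. and Oles, F.~J. (2000). A probability analysis on the value of unlabeled data for classification problems. In \emph{Proceedings of the 17th International Conference on Machine Learning}, pages 1191--1198.

\bibitem[Zhang and Tan(2020)]{zhang2020}
Zhang, X. and Tan, Z. (2020). Semi-supervised logistic learning based on exponential tilt mixture models. \emph{Stat}, 9:e312. arXiv:1906.07882.

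\end{thebibliography}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand*{\theHsection}{S\Roman{section}}
\renewcommand*{\theHequation}{S\arabic{equation}}

\begin{center}
{\Large Supplementary Material}
\end{center}

\section{Technical details for Section \ref{sec:model}}\label{sec:sup-model}

\subsection{Preparation}\label{sec:prep}

We have $|\log D_r|\le|z^\T\beta|$ for $r\in[0,1]$. For $r$ in a compact subset of $(0,1)$, each derivative of $\log D_r$ with respect to $(r,z^\T\beta)$ is bounded, because each derivative of $\log(1+\exp s)$ is bounded. Hence, locally in the parameters, $g=\partial_\alpha\log D_\alpha$ is bounded, and the derivatives of order $j=1,2$ of $\log D_r$, $g$, $m$ and the summands of $L$ are bounded by a constant times $\|z\|^j$.

Under (C), these bounds justify differentiating twice under the integrals in \eqref{eq:a} and below. They also allow us to apply the uniform law of large numbers within each sample or stratum. That law states that an i.i.d.\ average of a function which is continuous in a parameter on a compact set, and has an integrable envelope, converges uniformly in probability to its expectation, which is continuous \citep[Lemma 2.4]{neweymcfadden}.

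Since $\partial_\alpha g=-g^2$, the integral $\int g(x;\beta^*,\alpha)\,\dif F$ is strictly decreasing in $\alpha$, with its zero at $\alpha^*$. Given a small $\epsilon>0$, there is therefore a ball around $\beta^*$ on which, with probability tending to one, $\sum_ig(x_i;\beta,\alpha)$ is positive at $\alpha^*-\epsilon$ and negative at $\alpha^*+\epsilon$. Its root $\hat\alpha(\beta)$ is then unique and simple, and hence smooth in $\beta$. By Lemma~\ref{lem:profile}, proved next, on this ball
\begin{equation}\label{eq:root}
\pl(\eta)=\kappa\{\eta,\hat\alpha(\beta)\},\qquad
\partial_\alpha\kappa\{\eta,\hat\alpha(\beta)\}=0,\qquad
|\hat\alpha(\beta)-\alpha^*|<\epsilon ,
\end{equation}
where we used $\partial_\alpha\kappa=-\sum_ig(x_i;\beta,\alpha)$.

\subsection{Proof of Lemma \ref{lem:profile}}

Under \eqref{eq:constraint}, the numbers $w_iD_\alpha(x_i;\beta)$ sum to one. Since $\log s\le s-1$,
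\[
\ell(\eta,w)-\kappa(\eta,\alpha)=\sum_{i=1}^N\log\{Nw_iD_\alpha(x_i;\beta)\}\le0 .
\]
If $\sum_ig(x_i;\beta,\alpha)=0$, then the weights defining $\kappa$ satisfy \eqref{eq:constraint}, by \eqref{eq:reweight} with $H$ the empirical distribution. \qed

\subsection{Proof of Proposition \ref{pro:m1}}

Write $\rho=\rho_\ell=\rho_u$, $u_i=w_iD_\rho(x_i;\beta)$ and $m_i=m(x_i;\beta^c)$. The map $(\beta,\rho,w)\mapsto(\beta^c,u)$ is a bijection from the triples satisfying \eqref{eq:constraint} onto all pairs of a vector $\beta^c$ and a positive probability vector $u$. Indeed, by \eqref{eq:bayes}, its inverse is given by $\rho=\sum_iu_im_i$, $w_i=u_i(1-m_i)/(1-\rho)$ and \eqref{eq:betac}. In the new variables, $\ell=L(\beta^c)+\sum_i\log u_i$. This is maximized exactly when $\beta^c$ maximizes $L$ and $u_i=1/N$.

If $n_2=0$, the logistic score equation for the intercept gives $\hat\rho_\ell=\bar y$. So the maximizer is $(\tilde\beta,\bar y)$, whether $\rho_\ell$ is free or fixed at $\bar y=n_1/n$. \qed

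\section{Technical details for Section \ref{sec:submodel}}

\subsection{Proof of Lemma \ref{lem:info}}

(i) Let $f_\ell=\dot q_\ell/q_\ell$ and $f_u=\dot q_u/q_u$. The score of a labeled pair is $(y-m)z^\T\dot\beta^c+f_\ell(x)$, and its two terms are orthogonal because $\E_\ell(y\mid x)=m$. Hence
\begin{equation}\label{eq:J}
J(\dot\eta)=n\,\dot\beta^{c\T}A\dot\beta^c+n\,\E_\ell f_\ell^2+n_2\,\E_uf_u^2 .
\end{equation}
The same formula holds in the OSS setup. There $\rho_\ell$ is fixed, so $x$ given $y$ has the same score as $(x,y)$, and the expectations over the $n$ labeled observations add up to $n\E_\ell$.

Differentiating the identities $\int q_\ell\,\dif F=1$ and $\int mq_\ell\,\dif F=\rho_\ell$ gives
\[
\E_\ell f_\ell=0,\qquad \E_\ell(mf_\ell)=\dot\rho_\ell-e_0^\T A\dot\beta^c .
\]
By the Cauchy--Schwarz inequality for $f_\ell$ and $m-\rho_\ell^*$,
\begin{equation}\label{eq:CS}
\E_\ell f_\ell^2\ge\big(\dot\rho_\ell-e_0^\T A\dot\beta^c\big)^2/\sigma^2 .
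\end{equation}
Thus $J(\dot\eta)\ge Q_n(\dot\theta)+n_2\E_uf_u^2$. If $J(\dot\eta)=0$, then $\dot\theta=0$. If $\rho_u$ is free, we then also have $0=\dot q_u=\dot\rho_ug$ almost everywhere, so $\dot\rho_u=0$. Hence $J$ is positive definite.

(ii) Now $\rho_\ell^*=\rho_u^*=\alpha^*$, so the factors multiplying $g$ in \eqref{eq:q} vanish at $\eta^*$. Therefore
\[
f_\ell=(\dot\rho_\ell-\dot a)g,\qquad f_u=(\dot\rho_u-\dot a)g,\qquad
g=\frac{m-\rho_\ell^*}{\rho_\ell^*(1-\rho_\ell^*)} .
\]
As $f_\ell$ is proportional to $m-\rho_\ell^*$, \eqref{eq:CS} is an equality. The last term of \eqref{eq:J} is $0$ if $\dot\rho_u=\dot a$, and is $n_2\E_\ell f_\ell^2$ if $\dot\rho_u=\dot\rho_\ell$. This gives $Q_n(\dot\theta)$ and $Q_N(\dot\theta)$ respectively. \qed

\subsection{Proof of Lemma \ref{lem:normal}}

Define $K(\eta,t)=\kappa\{\eta,a(\beta)+t\}$ and $\hat t=\hat\alpha(\hat\beta)-a(\hat\beta)$. By Lemma~\ref{lem:consistent} and \eqref{eq:root}, $(\hat\eta,\hat t)$ converges in probability to $(\eta^*,0)$, and is a stationary point of $K$ with probability tending to one. We use two facts about $K$.

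First, $K(\eta,0)$ is the log-likelihood of the submodel, up to a constant. So $S=\partial_\eta K(\eta^*,0)$ is a sum of independent scores with mean zero, and the information identity gives $\var(S)=J=-\E\,\partial_\eta^2K(\eta^*,0)$.

Second, by \eqref{eq:a},
\[
\E\,\partial_tK(\eta,0)=-N\int g\{x;\beta,a(\beta)\}\,\dif F=0\qquad\text{for every $\eta$ near $\eta^*$}.
\]
Differentiating in $\eta$ gives $\E\,\partial_\eta\partial_tK(\eta^*,0)=0$. Moreover, $\partial_tK(\eta^*,0)$ has mean zero and is a sum of bounded independent terms, so it is $O_p(N^{1/2})$.

Expanding the gradient of $K$ and applying the uniform law of large numbers to its Hessian, we obtain
\[
0=\begin{pmatrix}S\\ O_p(N^{1/2})\end{pmatrix}
+\left\{\begin{pmatrix}-J&0\\0&N\int g^2\,\dif F\end{pmatrix}+o_p(N)\right\}
\begin{pmatrix}\hat\eta-\eta^*\\ \hat t\end{pmatrix}.
\]
The matrix $J/N$ does not depend on $N$ and is positive definite by Lemma~\ref{lem:info}, and $\int g^2\,\dif F>0$. Hence $\hat\eta-\eta^*=J^{-1}S+o_p(N^{-1/2})$. The central limit theorem, applied within each sample or stratum, completes the proof. \qed

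\section{Technical details for Section \ref{sec:compare}}

\subsection{Proof of Propositions \ref{pro:ineq} and \ref{pro:eq}}

By Lemma~\ref{lem:normal}, $\hat\theta$ is asymptotically normal and $\Avar(\hat\theta)$ is the $\theta$-block of $J^{-1}$. The inverse of that block is $J$ itself in cases M1 and M4, and is the Schur complement $\min_{\dot\rho_u}J(\dot\theta,\dot\rho_u)$ in cases M2 and M3. Lemma~\ref{lem:info}(i) therefore gives $\Avar(\hat\theta)\preceq Q_n^{-1}$ in every case.

Suppose that $\rho_u^*=\rho_\ell^*$, and apply Lemma~\ref{lem:info}(ii). In cases M2 and M3, the choice $\dot\rho_u=\dot a$ attains the lower bound, so $\Avar(\hat\theta)=Q_n^{-1}$. In cases M1 and M4, $\dot\rho_u=\dot\rho_\ell$, so $\Avar(\hat\theta)=Q_N^{-1}$. By Proposition~\ref{pro:m1}, the last statement with $n_2=0$ reads $\Avar(\tilde\theta)=Q_n^{-1}$. This holds whatever the value of $\rho_u^*$, since $\tilde\theta$ uses only labeled data. All the comparisons for $\theta$ follow, and those for $\beta^c$ follow by the delta method.

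Finally, in the OSS setup, $Q_k=nA+k\sigma^{-2}Ae_0e_0^\T A$. Direct multiplication verifies that
\[
Q_k^{-1}=\frac1n\Big(A^{-1}-\frac{k}{n\sigma^2+k\tau}\,e_0e_0^\T\Big),
\]
and hence $Q_n^{-1}-Q_N^{-1}=v\,e_0e_0^\T$. \qed

\section{Proof of consistency in Lemma \ref{lem:consistent}}

This proof relies only on Section~\ref{sec:sup-model}. On compact sets, $L/N$ converges uniformly to a strictly concave function maximized at $\beta^{c*}$. So for each $\epsilon>0$ there is $c>0$ such that, with probability tending to one,
\begin{equation}\label{eq:coercive}
L(\beta^c)-L(\beta^{c*})\le-cN\|\beta^c-\beta^{c*}\|\qquad\text{whenever }\|\beta^c-\beta^{c*}\|\ge\epsilon .
\end{equation}
Indeed, this holds on the sphere of radius $\epsilon$ and extends outward by concavity. Hence $\tilde\beta^c$ exists with probability tending to one and is consistent. With Proposition~\ref{pro:m1}, this settles case M1 and the situation $n_2=0$.

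In the remaining cases we may set $\rho_\ell=\bar y$. This is imposed in M3 and M4. In M2, \eqref{eq:bayes} shows that $\rho_\ell$ enters \eqref{eq:lik} only through a Bernoulli log-likelihood. We use the three-category regression of \citet{zhang2020}. Put $\lambda=n/N$, $\bar\rho=\lambda\rho_\ell+(1-\lambda)\rho_u$, and
\[
p(x;\eta)=(p_0,p_1,p_2)=\big(\lambda(1-\rho_\ell),\ \lambda\rho_\ell\exp(z^\T\beta),\ (1-\lambda)D_{\rho_u}\big)\big/D_{\bar\rho},
\]
which is a probability vector. Let $j_i=y_i$ for $i\le n$ and $j_i=2$ for $i>n$, and define $M(\eta)=N^{-1}\sum_i\log p_{j_i}(x_i;\eta)$. Then $\kappa(\eta,\bar\rho)-NM(\eta)$ does not depend on $\eta$. For $\eta^\dagger=(\beta^*,\bar y,\rho_u^*)$, \eqref{eq:root} and the boundedness of $g$ give $\pl(\eta^\dagger)=\kappa(\eta^*,\alpha^*)+o_p(N)$. By Lemma~\ref{lem:profile} with $\alpha=\bar\rho$,
\begin{equation}\label{eq:wald}
\{\pl(\eta)-\pl(\eta^\dagger)\}/N\le M(\eta)-M(\eta^*)+o_p(1),
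\end{equation}
where the remainder does not depend on $\eta$.

Since $p_0\le1-m(x;\beta^c)$, $p_1\le m(x;\beta^c)$ and $p_2\le1$, we have $M(\eta)\le L(\beta^c)/N$. Also $M(\eta^*)$ has a finite limit. By \eqref{eq:coercive}, there is a constant $B$ such that, with probability tending to one, the right side of \eqref{eq:wald} is negative whenever $\rho_\ell=\bar y$ and $\|\beta\|>B$.

For $\|\beta\|\le B$, $\rho_u\in[0,1]$ and $\rho_\ell$ near $\rho_\ell^*$, the right side of \eqref{eq:wald} converges uniformly to the continuous function
\[
-\int\mathrm{KL}\{p(x;\eta^*),p(x;\eta)\}\,\dif F\le0,
\]
where KL is the Kullback--Leibler divergence. When $\rho_\ell=\rho_\ell^*$, this limit vanishes only at $\eta^*$: under (C), $p_1/p_0$ determines $\beta$, and then $p_2/p_0$ determines $\rho_u$. Recall that $\bar y$ converges in probability to $\rho_\ell^*$. Hence, for any small closed ball around $(\beta^*,\rho_u^*)$, with probability tending to one, $\pl(\beta,\bar y,\rho_u)<\pl(\eta^\dagger)$ for all $(\beta,\rho_u)$ outside the ball. On the ball, $\pl$ is continuous by \eqref{eq:root}. Since $\eta^\dagger$ is allowed in each of cases M2--M4, a maximizer exists and every maximizer lies in the ball. \qed

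\end{document}
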